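\documentclass[a4paper,11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newcommand{\gap}{\hat\delta}
\newcommand{\Sp}{{S'}^{\perp}}

\begin{document}
\title{\bf Sharp perturbation bounds and the exact stability radius of $A_{T,S}^{(2)}$ on Hilbert spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $A$ be a bounded operator between complex Hilbert spaces with a nonzero outer inverse $G=A_{T,S}^{(2)}$.
For simultaneous perturbations of $A$, $T$ and $S$ we give a condition under which the perturbed inverse exists and,
under this condition, bounds for its norm and for its distance from $G$. The condition and both bounds are the best
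possible in terms of $\|G\|$, $\|GA\|$, $\|AG\|$, $\|A-AGA\|$ and the sizes of the three perturbations. They also yield
the best possible result in terms of $\|A\|$, $\|G\|$ and these sizes. When only $T$ and $S$ are perturbed, we determine
the exact radius of existence in the gap metric for each individual triple $(A,T,S)$.
\end{abstract}

\section{Introduction}

Throughout, $X$ and $Y$ are complex Hilbert spaces, $B(X,Y)$ is the space of bounded operators between them, and
$R(\cdot)$, $N(\cdot)$ stand for range and kernel. Given $A\in B(X,Y)$ and closed subspaces $T\subset X$, $S\subset Y$,
at most one $G\in B(Y,X)$ satisfies
\begin{equation}\label{def}
GAG=G,\qquad R(G)=T,\qquad N(G)=S.
\end{equation}
This operator is written $A_{T,S}^{(2)}$. The Moore--Penrose, Drazin, group and Bott--Duffin inverses are all of this form
(see \cite{BG}). We assume that $G$ exists and is nonzero, and we put $g=\|G\|$ and $\kappa=\|A\|\|G\|\ge1$.

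Suppose that $A,T,S$ are replaced by $\bar A=A+E$, $T'$, $S'$, and let $t=\gap(T,T')$ and $s=\gap(S,S')$ be the gaps.
Du and Xue \cite[Theorems 3.4 and 3.6]{DXH} proved that if
\begin{equation}\label{oldhyp}
\max\{t,s\}<\frac1{(1+\kappa)^2},\qquad g\|E\|<\frac1{1+\kappa},
\end{equation}
then $\bar A_{T',S'}^{(2)}$ exists and, with $\omega=g\|E\|+\kappa(t+s)$,
\begin{equation}\label{oldbound}
\|\bar A_{T',S'}^{(2)}\|\le\frac{g}{1-\omega},\qquad
\|\bar A_{T',S'}^{(2)}-G\|\le \frac{g}{1-\omega}\Big(g\|E\|+\frac{1+\sqrt5}{2}\,\kappa(t+s)\Big).
\end{equation}
There are related estimates on Banach spaces \cite{DXB} and in Banach algebras \cite{CX}, with the same threshold
$(1+\kappa)^{-2}$ for the perturbation of the range. Later work treats continuity and differentiability \cite{Bo} and additive
perturbations \cite{ZPHY,ZLMS}. For simultaneous perturbations on Hilbert spaces, \eqref{oldbound} is the best
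estimate that we know of.

In this paper we replace \eqref{oldhyp} and \eqref{oldbound} by optimal statements. Theorem \ref{main} gives an existence
condition and two bounds that depend on $A$ only through $g$, $\|GA\|$, $\|AG\|$ and $\|A-AGA\|$. Proposition \ref{sharp} shows,
by $2\times2$ examples, that none of the three can be improved for any values of the parameters. In terms of $\|A\|$ and
$\kappa$, the optimal condition for $t,s<1$ is
\[
\|E\|<\|A\|\sin\big(\arcsin\kappa^{-1}-\arcsin t-\arcsin s\big)
\]
(Corollary \ref{kappa}). Thus both gaps may be of order $\kappa^{-1}$ instead of $\kappa^{-2}$. A weaker consequence is that
\eqref{oldbound} holds whenever $\omega<1$, with $1$ in place of $(1+\sqrt5)/2$. Finally, for $E=0$,
Theorem \ref{radius} gives for each individual triple $(A,T,S)$ the largest number in $[0,1]$ that can replace
$(1+\kappa)^{-2}$ in the existence statement.

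When $A=I$ and $E=0$ the problem is that of perturbing an oblique projection, and we claim no novelty for that case.
Angle criteria for complementary subspaces are known in control theory from Schumacher \cite{Sch} and from
the arcsine inequality of Qiu and Davison \cite{QD}, and Wedin \cite{W2} gave a perturbation bound for oblique projections.
Two of our tools are also borrowed. Majorizing an error by a $2\times2$ matrix of norms is the device behind the constant
$(1+\sqrt5)/2$ in \cite{W1}. The combination of scaling and convexity in Theorem \ref{radius} comes from the theory of the
structured singular value \cite{Do}.

\section{Preliminaries}

Let $Z$ be a complex Hilbert space. For a closed subspace $M\subset Z$, let $P_M$ be the orthogonal projection onto $M$.
The gap between closed subspaces $M$ and $N$ is
\[
\gap(M,N)=\max\{\|P_{N^\perp}P_M\|,\ \|P_{M^\perp}P_N\|\}.
\]

\begin{proposition}[\cite{Ka}]\label{gap}
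Let $M,N$ be closed subspaces of $Z$.
\begin{enumerate}
\item[$(1)$] $\gap(M,N)=\|P_M-P_N\|=\gap(M^\perp,N^\perp)$.
\item[$(2)$] If $\gap(M,N)\le\sin\alpha$ with $0\le\alpha<\pi/2$, then $P_N|_M\colon M\to N$ is invertible and
$\|P_Nx\|\ge\cos\alpha\,\|x\|$ for $x\in M$.
\end{enumerate}
\end{proposition}

The next three lemmas are standard. For the first see \cite{Sz}; the second is a form of \cite[Lemma 2.4]{DXH}.

\begin{lemma}\label{idem}
Let $Q\in B(Z,Z)$ be a nonzero idempotent with range $M$. Then $\|Q\|^2=1+\|QP_{M^\perp}\|^2$ and $\|I-Q\|\le\|Q\|$.
\end{lemma}
\begin{proof}
Let $K=Q|_{M^\perp}\colon M^\perp\to M$. On $M\oplus M^\perp$ we have $QQ^*=(I+KK^*)\oplus0$ and
$(I-Q)^*(I-Q)=0\oplus(I+K^*K)$.
\end{proof}

\begin{lemma}\label{comp}
For any $A\in B(X,Y)$ and closed subspaces $T\subset X$, $S\subset Y$, the inverse $A_{T,S}^{(2)}$ exists if and only if
$P_{S^\perp}A|_T\colon T\to S^\perp$ is invertible. In that case $A_{T,S}^{(2)}=(P_{S^\perp}A|_T)^{-1}P_{S^\perp}$.
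\end{lemma}
\begin{proof}
If $G$ satisfies \eqref{def}, then $G=GP_{S^\perp}$ and $GAx=x$ for $x\in T$. Also $R(I-AG)\subset S$, so that
$P_{S^\perp}AG=P_{S^\perp}$. Hence $G|_{S^\perp}$ is the inverse of $P_{S^\perp}A|_T$. Conversely,
$(P_{S^\perp}A|_T)^{-1}P_{S^\perp}$ satisfies \eqref{def} whenever it is defined.
\end{proof}

\begin{lemma}\label{rot}
Let $M\subset Z$ be a closed subspace, and let $x\in Z$ satisfy $\|P_{M^\perp}x\|\le\delta\|x\|$, where $0\le\delta<1$.
Then $x$ belongs to a closed subspace $M'$ with $\gap(M,M')\le\delta$.
\end{lemma}
\begin{proof}
If $x=0$, take $M'=M$. Otherwise $m=P_Mx\ne0$ and $x\perp M\ominus\mathbb Cm$. Put
$M'=(M\ominus\mathbb Cm)\oplus\mathbb Cx$. Then $P_{M'}-P_M=P_{\mathbb Cx}-P_{\mathbb Cm}$, which has norm
$\|P_{M^\perp}x\|/\|x\|$.
\end{proof}

We shall often use that $GA$ and $(AG)^*$ are idempotents with ranges $T$ and $S^\perp$, respectively. Moreover, $A-AGA$
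vanishes on $T$ and takes its values in $S$, so
\begin{equation}\label{schur}
A-AGA=P_S(A-AGA)P_{T^\perp}.
\end{equation}

\section{Main results}

The first estimate in the following lemma is a form of the known minimal angle criterion (cf.\ \cite{Sch}). The second is what
makes our error bound exact.

\begin{lemma}\label{key}
Let $Q\in B(Z,Z)$ be a nonzero idempotent with range $M$, and let $\|Q\|^2\le1+p^2$ with $p\ge0$. Let $M'$ be a closed subspace with
$\gap(M,M')\le\sin\alpha$, where $0\le\alpha<\pi/2$ and $u=\cos\alpha-p\sin\alpha>0$. Then $Q|_{M'}\colon M'\to M$ is invertible.
For $x'\in M'$ and $x=Qx'$,
\[
\|x'\|\le\frac{\|x\|}{u},\qquad \|x'-P_{M'}x\|\le\Big(\frac1u-\cos\alpha\Big)\|x\|.
\]
\end{lemma}
\begin{proof}
By Lemma \ref{idem}, $\|QP_{M^\perp}\|\le p$. In the sum $Q|_{M'}=P_M|_{M'}+QP_{M^\perp}|_{M'}$, the first term is invertible
and bounded below by $\cos\alpha$, and the second has norm at most $p\sin\alpha$. This gives the invertibility and the first estimate.

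Put $n=x'-x$, $n_1=P_Mn$ and $n_2=P_{M^\perp}n$. Since $Qn=0$, we have $n_1=-Qn_2$ and so $\|n_1\|\le p\|n_2\|$. Therefore
$\|n\|^2\le(1+p^2)\|n_2\|^2$ and, by Proposition \ref{gap},
\[
\|P_{{M'}^\perp}n\|\ge\cos\alpha\,\|n_2\|-\sin\alpha\,\|n_1\|\ge u\|n_2\|.
\]
It follows that
\[
\|P_{M'}n\|^2\le\Big(\frac{1+p^2}{u^2}-1\Big)\|P_{{M'}^\perp}n\|^2
=\frac{(\sin\alpha+p\cos\alpha)^2}{u^2}\,\|P_{{M'}^\perp}n\|^2.
\]
Here $P_{M'}n=x'-P_{M'}x$ and $\|P_{{M'}^\perp}n\|=\|P_{{M'}^\perp}x\|\le\sin\alpha\,\|x\|$. The identity
$\sin\alpha\,(\sin\alpha+p\cos\alpha)=1-u\cos\alpha$ completes the proof.
\end{proof}

Next we represent the perturbed inverse by a single inversion, in place of the nested formula of \cite[Theorem 3.6]{DXH}.
The case $T'=T$, $S'=S$ is known (cf.\ \cite[Theorem 3.4]{CX}).

\begin{proposition}\label{rep}
Let $\bar A\in B(X,Y)$, let $T',S'$ be closed subspaces with $\gap(T,T')<1$ and $\gap(S,S')<1$, and put
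$\Delta=P_{\Sp}\bar AP_{T'}-A$. Then $\bar A_{T',S'}^{(2)}$ exists if and only if $I+G\Delta$ is invertible, and in that case
\begin{equation}\label{formula}
\bar A_{T',S'}^{(2)}=P_{T'}(I+G\Delta)^{-1}GP_{\Sp}.
\end{equation}
\end{proposition}
\begin{proof}
By Proposition \ref{gap} and Lemma \ref{comp}, the operators $J=P_{T'}|_T\colon T\to T'$ and
$L=G|_{\Sp}=GP_{S^\perp}|_{\Sp}\colon\Sp\to T$ are invertible. Put $B=P_{\Sp}\bar A|_{T'}$. With respect to $T\oplus T^\perp$,
the operator $I+G\Delta$ is upper triangular with diagonal entries $LBJ$ and $I$. So it is invertible exactly when $B$ is.
The right side of \eqref{formula} then equals $J(LBJ)^{-1}LP_{\Sp}=B^{-1}P_{\Sp}$, and Lemma \ref{comp} applies.
\end{proof}

Let $\alpha,\beta\in[0,\pi/2)$ and $\varepsilon\ge0$. By a \emph{perturbation of size $(\alpha,\beta,\varepsilon)$} we mean closed
subspaces $T'\subset X$, $S'\subset Y$ and an operator $\bar A=A+E\in B(X,Y)$ such that
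\[
\gap(T,T')\le\sin\alpha,\qquad\gap(S,S')\le\sin\beta,\qquad\|E\|\le\varepsilon.
\]
Our principal result is the following.

\begin{theorem}\label{main}
Let $G=A_{T,S}^{(2)}\neq0$ and $g=\|G\|$, and let $p,q,r\ge0$ satisfy
\begin{equation}\label{pqr}
\|GA\|^2\le1+p^2,\qquad\|AG\|^2\le1+q^2,\qquad\|A-AGA\|\le r.
\end{equation}
For $\alpha,\beta\in[0,\pi/2)$ and $\varepsilon\ge0$ put
\[
u=\cos\alpha-p\sin\alpha,\qquad v=\cos\beta-q\sin\beta,\qquad d=\frac{uv}{g}-r\sin\alpha\sin\beta-\varepsilon.
\]
Assume that
\begin{equation}\label{hyp}
u>0,\qquad v>0,\qquad d>0,
\end{equation}
and let $h=1/d$. Then, for every perturbation of size $(\alpha,\beta,\varepsilon)$,
\begin{enumerate}
\item[$(1)$] $\bar A_{T',S'}^{(2)}$ exists and is given by \eqref{formula};
\item[$(2)$] $\|\bar A_{T',S'}^{(2)}\|\le h$;
\item[$(3)$] $\|\bar A_{T',S'}^{(2)}-G\|\le\Phi$, where
\[
\Phi=\tfrac12\sqrt{g^2+h^2-2gh\cos(\alpha+\beta)}+\tfrac12\sqrt{g^2+h^2-2gh\cos(\alpha-\beta)}.
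\]
\end{enumerate}
\end{theorem}
\begin{proof}
Split $B=P_{\Sp}\bar A|_{T'}$ as $B=B_0+F$, where
\[
B_0=P_{\Sp}AGA|_{T'},\qquad F=P_{\Sp}(A-AGA+E)|_{T'}.
\]
By \eqref{schur}, $\|F\|\le\eta$, where $\eta=r\sin\alpha\sin\beta+\varepsilon$. By Lemma \ref{key}, the operators
\[
U=GA|_{T'}\colon T'\to T,\qquad V=(AG)^*|_{\Sp}\colon\Sp\to S^\perp
\]
are invertible, with $\|U^{-1}\|\le1/u$ and $\|V^{-1}\|\le1/v$. Since $V^*=P_{\Sp}AG|_{S^\perp}$ and
$AGP_{S^\perp}AGA=AGA$, we have
\[
B_0=V^*(P_{S^\perp}A|_T)U.
\]
Hence $B_0$ is invertible and $\|B_0^{-1}\|\le g/(uv)$. As $d=uv/g-\eta>0$, the operator $B$ is invertible and $\|B^{-1}\|\le h$.
Lemma \ref{comp} and Proposition \ref{rep} now give (1) and (2).

To prove (3), write $H=\bar A_{T',S'}^{(2)}=B^{-1}P_{\Sp}$ and note that $\|HP_S\|\le h\sin\beta$.
Let $y=y_1+y_2$ with $y_1\in S^\perp$ and $y_2\in S$. Put $x=Gy=Gy_1$ and $x'=U^{-1}x$, so that $\|x\|\le g\|y_1\|$. We have
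\[
AGAx'=Ax=AGy_1=y_1+z,\qquad z=P_SAGy_1\in S.
\]
Lemma \ref{idem}, applied to $(AG)^*$, gives $\|z\|\le q\|y_1\|$. From $x'=B^{-1}(B_0+F)x'=H(y_1+z)+HFx'$ we obtain
\[
P_{T'}(H-G)y=(x'-P_{T'}x)-HFx'+H(y_2-z).
\]
Both estimates of Lemma \ref{key} now yield
\[
\|P_{T'}(H-G)y\|\le\Big[\frac gu-g\cos\alpha+\frac{h\eta g}{u}+hq\sin\beta\Big]\|y_1\|+h\sin\beta\,\|y_2\|.
\]
Since $1+h\eta=huv/g$, the bracket equals $hv+hq\sin\beta-g\cos\alpha=h\cos\beta-g\cos\alpha$. For the other component,
$Hy\in T'$ gives
\[
\|P_{{T'}^\perp}(H-G)y\|=\|P_{{T'}^\perp}x\|\le g\sin\alpha\,\|y_1\|.
\]
As $\|y\|^2=\|y_1\|^2+\|y_2\|^2$, we conclude that $\|H-G\|\le\|W\|$, where
\begin{equation}\label{W}
W=\begin{pmatrix}h\cos\beta-g\cos\alpha&h\sin\beta\\ g\sin\alpha&0\end{pmatrix}.
\end{equation}
The singular values $\sigma_1\ge\sigma_2$ of $W$ satisfy
\[
(\sigma_1\pm\sigma_2)^2=\operatorname{tr}(W^*W)\pm2|\det W|=g^2+h^2-2gh\cos(\alpha\pm\beta).
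\]
Thus $\|W\|=\Phi$.
\end{proof}

The norm of $A$ does not enter Theorem \ref{main}. For instance, if $G$ is the Moore--Penrose inverse of $A$, we may take
$p=q=r=0$. Then \eqref{hyp} reads $g\varepsilon<\cos\alpha\cos\beta$, however large $\kappa$ is.

The theorem is sharp for all values of its parameters.

\begin{proposition}\label{sharp}
Let $g>0$ and $p,q,r\ge0$. Take $X=Y=\mathbb C^2$, $T=\mathbb Ce_1$, $S=\mathbb Ce_2$ and
\begin{equation}\label{ex}
A=\frac1g\begin{pmatrix}1&-p\\-q&pq-gr\end{pmatrix}.
\end{equation}
Then $\|A_{T,S}^{(2)}\|=g$, and equality holds throughout \eqref{pqr}. Let $\alpha,\beta\in[0,\pi/2)$ and $\varepsilon\ge0$.
\begin{enumerate}
\item[$(1)$] If \eqref{hyp} holds, a single perturbation of size $(\alpha,\beta,\varepsilon)$ gives equality in both $(2)$ and $(3)$ of
Theorem \ref{main}.
\item[$(2)$] If \eqref{hyp} fails, there is a perturbation of size $(\alpha,\beta,\varepsilon)$ for which $\bar A_{T',S'}^{(2)}$ does
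not exist.
\end{enumerate}
\end{proposition}
\begin{proof}
We have $G=ge_1e_1^*$, $GA=e_1(e_1-pe_2)^*$, $AG=(e_1-qe_2)e_1^*$ and $A-AGA=-re_2e_2^*$, which proves the first assertion. Put
$\xi=(\cos\alpha,\sin\alpha)^{\mathsf T}$, $\zeta=(\cos\beta,\sin\beta)^{\mathsf T}$ and
\[
T'=\mathbb C\xi,\qquad S'=(\mathbb C\zeta)^\perp,\qquad E=-\varepsilon\zeta\xi^*.
\]
This is a perturbation of size $(\alpha,\beta,\varepsilon)$, and $\zeta^*\bar A\xi=d$.

If \eqref{hyp} holds, then $\bar A_{T',S'}^{(2)}=h\xi\zeta^*$, which has norm $h$. Moreover,
\[
\begin{pmatrix}\cos\alpha&\sin\alpha\\-\sin\alpha&\cos\alpha\end{pmatrix}(h\xi\zeta^*-G)=W,
\]
so the error has norm $\Phi$.

If \eqref{hyp} fails, let $\tau\in(0,1]$ be the least number for which it fails at $(\tau\alpha,\tau\beta,\tau\varepsilon)$. At that
point $u,v,d$ are nonnegative and one of them vanishes. Since $d\le uv/g$, we must have $d=0$. The above construction with
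$(\tau\alpha,\tau\beta,\tau\varepsilon)$ then gives $P_{\Sp}\bar A|_{T'}=0$, and Lemma \ref{comp} applies.
\end{proof}

We now specialize to the data used in \cite{DXH}.

\begin{corollary}\label{kappa}
Let $\theta=\arcsin(1/\kappa)$, let $\alpha,\beta\in[0,\pi/2)$, and suppose that
\begin{equation}\label{hypk}
0\le\varepsilon<\|A\|\sin(\theta-\alpha-\beta).
\end{equation}
Then $(1)$--$(3)$ of Theorem \ref{main} hold for every perturbation of size $(\alpha,\beta,\varepsilon)$, with
\[
h=\frac1{\|A\|\sin(\theta-\alpha-\beta)-\varepsilon}.
\]
For all prescribed values of $\|A\|>0$ and $\kappa\ge1$, condition \eqref{hypk} and both bounds are sharp in the sense of
Proposition \ref{sharp}.
\end{corollary}
\begin{proof}
We have $\|GA\|,\|AG\|\le\kappa$, and $\|A(I-GA)\|\le\kappa\|A\|$ by Lemma \ref{idem}. So \eqref{pqr} holds with
$p=q=\cot\theta$ and $r=\kappa\|A\|$. Then $u=\kappa\sin(\theta-\alpha)$, $v=\kappa\sin(\theta-\beta)$ and
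\[
d+\varepsilon=\kappa\|A\|\big[\sin(\theta-\alpha)\sin(\theta-\beta)-\sin\alpha\sin\beta\big]=\|A\|\sin(\theta-\alpha-\beta).
\]
Since $\theta-\alpha-\beta>-\pi$, condition \eqref{hypk} forces $\alpha+\beta<\theta$. It is therefore equivalent to \eqref{hyp}.
For these parameters $pq-gr=-1$, so the matrix \eqref{ex} is $\kappa/g$ times a unitary matrix and has the prescribed norm.
\end{proof}

\begin{corollary}\label{linear}
If $\omega=g\|E\|+\kappa\big(\gap(T,T')+\gap(S,S')\big)<1$, then $\bar A_{T',S'}^{(2)}$ exists and
\[
\|\bar A_{T',S'}^{(2)}\|\le\frac g{1-\omega},\qquad\|\bar A_{T',S'}^{(2)}-G\|\le\frac{g\omega}{1-\omega}.
\]
\end{corollary}
\begin{proof}
Take $\alpha=\arcsin\gap(T,T')$, $\beta=\arcsin\gap(S,S')$, $\varepsilon=\|E\|$ and $\gamma=\theta-\alpha-\beta$. The hypothesis gives
$\sin\alpha+\sin\beta<\sin\theta$. Recall that $\sin(a-b)\ge\sin a-\sin b$ for $0\le b\le a\le\pi/2$. Applying this twice, we get first
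$\beta<\theta-\alpha$ and then $\sin\gamma\ge\sin\theta-\sin\alpha-\sin\beta$. Hence
$\|A\|\sin\gamma-\varepsilon\ge(1-\omega)/g$. So \eqref{hypk} holds and $h\le g/(1-\omega)$.

Using $1/g=\|A\|\sin\theta$, $1/h=\|A\|\sin\gamma-\varepsilon$ and $\sin(\theta-\beta)=\sin(\gamma+\alpha)$, we can write \eqref{W} as
\[
\frac{W}{gh}=\|A\|\sin\alpha\begin{pmatrix}\cos\gamma&0\\\sin\gamma&0\end{pmatrix}
+\|A\|\sin\beta\begin{pmatrix}\cos\theta&\sin\theta\\0&0\end{pmatrix}
+\varepsilon\begin{pmatrix}\cos\alpha&0\\-\sin\alpha&0\end{pmatrix}.
\]
Each of the three matrices has norm one, so $\Phi\le h\omega$.
\end{proof}

Under \eqref{oldhyp} we have $\omega<(3\kappa+1)/(1+\kappa)^2\le1$. Thus Corollary \ref{linear} contains \eqref{oldbound} and replaces
$(1+\sqrt5)/2$ by $1$. No smaller constant works for any $\kappa$: if $\beta=\varepsilon=0$, the extremal error in
Corollary \ref{kappa} is $h\kappa\sin\alpha$, and $h\to g$ as $\alpha\to0$.

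So far, sharpness has referred to the worst operator with given parameters. We finish with a result that is exact for each
operator. Define the \emph{stability radius} $\rho=\rho(A,T,S)$ as the largest $\delta\in[0,1]$ such that $A_{T',S'}^{(2)}$ exists for
all closed subspaces $T',S'$ with $\max\{\gap(T,T'),\gap(S,S')\}<\delta$.

\begin{theorem}\label{radius}
Let $G=A_{T,S}^{(2)}\ne0$. For $\lambda>0$ define an operator on the Hilbert space $X\oplus Y$ by
\[
\Pi_\lambda=\begin{pmatrix}GA&\lambda^{-1}G\\\lambda(A-AGA)&I-AG\end{pmatrix},
\]
and let $\mu=\inf_{\lambda>0}\|\Pi_\lambda\|$.
\begin{enumerate}
\item[$(1)$] $\rho=1/\mu$.
\item[$(2)$] If $p,q,r$ give equality in \eqref{pqr}, then \eqref{hyp} holds whenever $\varepsilon=0$, $\beta=\alpha$ and
$\sin\alpha\le\rho/2$. So Theorem \ref{main} covers at least half of the stability radius of every triple.
\end{enumerate}
\end{theorem}
\begin{proof}
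Put $M=T\oplus S$, $C_\lambda(x,y)=Ax+\lambda^{-1}y$ and $D_\lambda y=(Gy,\lambda(I-AG)y)$. Then $\Pi_\lambda=D_\lambda C_\lambda$
and $C_\lambda D_\lambda=I$. Also $R(D_\lambda)\subset M$, and $\Pi_\lambda$ is the identity on $M$. Thus $D_\lambda\colon Y\to M$ is
bijective, and $\Pi_\lambda$ is an idempotent with range $M$ and kernel $\{(x,-\lambda Ax):x\in X\}$. In particular $\mu\ge1$.

We first show that $\rho\ge1/\mu$. Let $M'=T'\oplus S'$, and suppose that
\[
\gap(M,M')=\max\{\gap(T,T'),\gap(S,S')\}<1/\mu.
\]
Choose $\lambda$ with $\gap(M,M')\|\Pi_\lambda\|<1$. The condition $u>0$ in Lemma \ref{key} is equivalent to
$\sqrt{1+p^2}\,\sin\alpha<1$. So that lemma shows that $\Pi_\lambda|_{M'}\colon M'\to M$ is bijective. Hence
$C_\lambda|_{M'}\colon M'\to Y$ is bijective, and so is $P_{\Sp}A|_{T'}\colon T'\to\Sp$. By Lemma \ref{comp}, $A_{T',S'}^{(2)}$ exists.

For the reverse inequality we may assume that $\mu>1$. Fix $1/\mu<\delta_0<\delta<1$, put $c=\delta^2-\delta_0^2$, and consider the
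bounded Hermitian forms
\[
f_1(x)=\|P_{T^\perp}x\|^2-\delta^2\|x\|^2,\qquad f_2(x)=\|P_{S^\perp}Ax\|^2-\delta^2\|Ax\|^2.
\]
We claim that $f_1(x)\le0$ and $f_2(x)\le0$ for some $x\ne0$.

Let $\lambda>0$. By Lemma \ref{idem} there is a unit vector $z\in M^\perp$ with $1+\|\Pi_\lambda z\|^2>\delta_0^{-2}$. The vector
$n=z-\Pi_\lambda z$ lies in $N(\Pi_\lambda)$ and satisfies $\|P_{M^\perp}n\|=1<\delta_0\|n\|$. It is a multiple of
$(x_\lambda,-\lambda Ax_\lambda)$ for a unit vector $x_\lambda\in X$, and therefore
\begin{equation}\label{neg}
f_1(x_\lambda)+\lambda^2f_2(x_\lambda)<-c\,(1+\lambda^2\|Ax_\lambda\|^2).
\end{equation}

Suppose that the claim is false. The set $\{(f_1(x),f_2(x)):\|x\|=1\}$ is the numerical range of a bounded operator, so it is convex by
the Toeplitz--Hausdorff theorem. It misses the quadrant $(-\infty,0]^2$. Separating these two convex sets, we find
$\sigma,\tau\ge0$, not both zero, such that $\sigma f_1+\tau f_2\ge0$ on $X$. Since $f_1<0$ on $T\setminus\{0\}$, we have $\tau>0$.
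If $\sigma>0$, then \eqref{neg} with $\lambda^2=\tau/\sigma$ gives a contradiction. Hence $\sigma=0$ and $f_2\ge0$, and \eqref{neg} gives
\[
-1\le f_1(x_\lambda)<-c-c\lambda^2\|Ax_\lambda\|^2.
\]
Consequently $Ax_\lambda\to0$ as $\lambda\to\infty$, and $w_\lambda=x_\lambda-GAx_\lambda$ satisfies $f_1(w_\lambda)<0$ for large $\lambda$.
But $Aw_\lambda\in S$ by \eqref{schur}, so $f_2(w_\lambda)\le0$. This contradiction proves the claim.

For $x$ as in the claim, Lemma \ref{rot} provides $T'\ni x$ and $S'\ni Ax$ with both gaps at most $\delta$. Then $P_{\Sp}A|_{T'}$ is not
injective, so $A_{T',S'}^{(2)}$ does not exist and $\rho\le\delta$. Letting $\delta$ decrease to $1/\mu$ proves (1).

For (2), observe that the four blocks of $\Pi_\lambda P_{M^\perp}$ are
\[
GAP_{T^\perp},\qquad\lambda^{-1}G,\qquad\lambda(A-AGA),\qquad(I-AG)P_{S^\perp}=-P_SAG.
\]
Their norms are $p$, $g/\lambda$, $\lambda r$ and $q$. By Lemma \ref{idem}, $\mu^2\ge1+m^2$, where $m=\max\{p,q,\sqrt{gr}\}$.
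The case $\alpha=0$ is trivial. If $0<\sin\alpha\le\rho/2$, then $\cot^2\alpha\ge4\mu^2-1>4m^2$. Hence $u,v>m\sin\alpha$, and
$uv>gr\sin^2\alpha$. This is \eqref{hyp}.
\end{proof}

\end{document}
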